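# Delegation-Proof Contractive Games: A Converse Theorem for Hierarchical Best Response Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When individuals choose strategies directly, best response dynamics converge in every continuously differentiable contractive population game. This paper determines when that guarantee survives delegation through layers of proxies that all best respond at the same rate. We prove that such a game converges under every hierarchy and every constant toll if and only if it is a potential game. For strictly contractive affine games with at least four strategies, the equivalence holds without tolls. If a strongly contractive game has an interior equilibrium, any asymmetry of its Jacobian there, along the simplex, lets some hierarchy oscillate forever from an open set of initial states while leaving every social state admissible. These hierarchies depend on the game and may be deep, but one game already has a periodic orbit with two layers. Projection dynamics restore convergence in all strictly contractive games. A routing example illustrates the results.

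## I. Introduction

Population games describe many agents who revise their strategies in response to payoffs. A central problem is to identify the games in which these revisions lead to Nash equilibrium, and two classes carry most of the theory. In potential games [1], many learning rules converge because they climb the potential. In contractive games [2], also called stable or monotone games, the best response, Smith and Brown–von Neumann–Nash (BNN) dynamics converge even when no potential exists. The first line of work was extended by counterclockwise dissipativity [3]. The second was extended by $\delta$-passivity [4], [5] and, for best responses over convex sets, in [6].

Chen, Martins and Arcak [7] recently let individuals delegate their decisions through a hierarchy of proxies. They established convergence for potential games and asked which further games, and which further rules on convex sets, can be covered. Contractive games are the natural candidate, and related results suggest a positive answer. Fictitious play converges in zero-sum extensive-form games [8] and in monotone mean field games [9] when it averages global best responses with mass-dependent weights. Nested replicator dynamics converge in strictly monotone games [10]. For local, unweighted averaging of the kind used in [7], the convergence theorem of [11] assumes a potential. On the negative side, [12] constructs particular strongly monotone games with best response cycles, in a different model where players maximize nonlinear utilities.

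This paper makes three contributions. First, we prove a converse to the potential game theorem of [7]: among continuously differentiable contractive games, only potential games converge under best responses for every hierarchy and every constant toll. Thus no positive amount of asymmetry is tolerated uniformly over hierarchies. Second, we identify the mechanism. A network of best responders can move mass in one direction while taking the *timing* of the move from payoffs in another direction. Such networks can steer the population around a prescribed ellipse along which every move is profitable. Third, adapting a known regret argument, we give a rule on arbitrary convex sets that converges in all strictly contractive games, whatever the hierarchy.

Section II fixes definitions. Section III gives a two-layer example and states the problem. Section IV contains the main theorems, and Section V applies them to routing.

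## II. Preliminaries

Let $\Delta^d$ be the simplex over $d\ge3$ strategies and let $T=\{z\in\mathbb R^d:\mathbf 1^Tz=0\}$. Interiors are relative to $\Delta^d$, and norms are Euclidean. A game is a map $F:\Delta^d\to\mathbb R^d$, assumed continuously differentiable throughout. For $a,b\in T$, put
$$B_x(a,b)=a^TDF(x)b,\qquad \Omega_x(a,b)=B_x(a,b)-B_x(b,a).$$

**Definition 1** (Best responses and equilibria). For a compact convex $\mathcal C$, let $BR_{\mathcal C}(\pi)=\arg\max_{s\in\mathcal C}s^T\pi$. The set $NE_{\mathcal C}(F)$ consists of the $x\in\mathcal C$ with $x\in BR_{\mathcal C}(F(x))$.

**Definition 2** (Contractive game). $F$ is *contractive* if $(x-y)^T(F(x)-F(y))\le0$ for all $x,y$, or equivalently if every $B_x$ is negative semidefinite. It is *strictly* contractive if the inequality is strict for $x\ne y$, and *strongly* contractive if every $B_x$ is negative definite.

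A strictly contractive game has exactly one equilibrium within each nonempty compact convex set.

**Definition 3** (Potential game). $F$ is a *potential game* if some function $f$ satisfies $z^T\nabla f=z^TF$ on $\Delta^d$ for all $z\in T$. Equivalently, $\Omega_x=0$ for all $x$.

**Definition 4** (Best response dynamics [6]). The best response dynamics within $\mathcal C$ are
$$\dot s\in BR_{\mathcal C}(\pi)-s.\tag{1}$$

With $\mathcal C=\Delta^d$ and $\pi=F(s)$, every solution of (1) approaches $NE_{\Delta^d}(F)$ if $F$ is contractive [2].

## III. Problem Formulation

We begin with a two-layer example in which delegation prevents convergence. We then describe general hierarchies and state the problem.

### A. Illustrative example

Investors divide their capital among ten managers, each of whom invests in three targets. Identify $T$ isometrically with $\mathbb C$ and write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Let $\xi\in\mathbb C$ stand for the point $(\mathbf 1+\xi)/3$, which lies in $\Delta^3$ when $|\xi|\le1.2$.

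Put $\omega=e^{i\pi/5}$ and fix $z\in\mathbb C$ with $|z|\le0.2$. Manager $j\in\mathbb Z_{10}$ holds a portfolio $\xi_j=\omega^j(z+\rho_j)$ with $\rho_j\in[-1,1]$. If a share $m_j$ of the investors selects manager $j$, the social state is $\xi=\sum_jm_j\xi_j$.

Let the payoff be $p=\lambda\xi$ with $\lambda\in\mathbb C$. When $\operatorname{Re}\lambda<0$, this game is strongly contractive and its only equilibrium is $\xi=0$. Everyone follows (1):
$$\dot\rho_j\in\operatorname{sgn}\langle p,\omega^j\rangle-\rho_j,\qquad \dot m\in BR_{\Delta^{10}}\big((\langle p,\xi_j\rangle)_j\big)-m,\tag{2}$$
where $\operatorname{sgn}0=[-1,1]$.

**Proposition 1** (A cycle with two layers). *There are $z$ and $\lambda$, with $\operatorname{Re}\lambda<0$, for which (2) has a periodic solution along which $\xi\neq0$.*

*Proof.* We prescribe the choices and then fit $z$ and $\lambda$ to them. Fix a small $\varepsilon>0$. During $[k\varepsilon,(k+1)\varepsilon)$, let the investors move toward manager $k$. Let $\rho_j$ move toward $1$ if $j-k\in\{-2,\dots,2\}$ modulo $10$, and toward $-1$ otherwise.

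These linear equations have a unique $10\varepsilon$-periodic solution. By uniqueness, a time shift by $\varepsilon$ shifts the indices by one, so $\xi(t+\varepsilon)=\omega\xi(t)$. As $\varepsilon\to0$, we have $m_j\to1/10$ and $\rho_j\to0$ uniformly. Set
$$z=\tfrac1{20}+\tfrac i2\big(\rho_1(\varepsilon)-\rho_0(\varepsilon)\big)\cot\tfrac\pi{10}.$$
Then $z\to1/20$ and $\langle e^{i\pi/10},\xi_1(\varepsilon)-\xi_0(\varepsilon)\rangle=0$.

On $(0,\varepsilon)$ we have $\ddot\xi_j=-\dot\xi_j$, and therefore
$$\dot\xi=\xi_0-\xi+\sum_jm_j\dot\xi_j,\qquad \ddot\xi=2\dot\xi_0-3\sum_jm_j\dot\xi_j-(\xi_0-\xi).$$
The sum tends to $(1+2\cos\frac\pi5+2\cos\frac{2\pi}5)/5=(1+\sqrt5)/5$. Hence, uniformly, $\dot\xi$ tends to a positive constant and $\ddot\xi$ tends to $2-\frac35(1+\sqrt5)-\frac1{20}>0.008$. In particular $\xi(\varepsilon)\ne0$, and we set $\lambda=e^{i\pi/10}/\xi(\varepsilon)$.

As a function of $t/\varepsilon\in[0,1]$, the payoff $p$ runs from $e^{-i\pi/10}$ to $e^{i\pi/10}$. It converges in $C^1$ to uniform motion along the chord. For small $\varepsilon$ it is therefore nonzero with increasing argument, so the managers' prescribed choices are best responses.

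For $j\ne0$, the function $\langle p,\xi_0-\xi_j\rangle$ also converges in $C^1$. Its limit is positive except for a simple zero at the right endpoint when $j=1$ and at the left endpoint when $j=-1$. By the choice of $z$ and symmetry, these zeros are exact for every $\varepsilon$. Thus the investors also best respond, and we have a solution of (2).

Finally, along this solution,
$$\langle p,\dot\xi\rangle=\max_j\langle p,\xi_j-\xi\rangle+\sum_jm_j\max_{\pm}\langle p,\omega^j(\pm1-\rho_j)\rangle,$$
which is continuous and $\varepsilon$-periodic. Integrating its derivative gives
$$0=\operatorname{Re}\lambda\int_0^\varepsilon|\dot\xi|^2dt+\int_0^\varepsilon\langle p,\ddot\xi\rangle\,dt.$$
The last integral is positive for small $\varepsilon$, so $\operatorname{Re}\lambda<0$. ∎

Here the game was fitted to the hierarchy. In the rest of the paper the game is given.

### B. Hierarchical framework

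We use the model of [7], written in terms of groups rather than layer matrices. A *hierarchy* has finitely many groups in $L$ layers, and its first layer is a single group holding the whole population. Group $g$ has $d_g$ options and a state $s_g\in\mathcal K_g$, where $\mathcal K_g\subseteq\Delta^{d_g}$ is nonempty, compact and convex. The group is *unconstrained* if $\mathcal K_g=\Delta^{d_g}$. Each option passes its mass, in fixed proportions, to the groups of the next layer or, from the last layer, to the $d$ final strategies.

The joint state $s$ determines the mass $m_g(s)$ reaching $g$ and the social state $x(s)\in\Delta^d$. It also determines the *allocation* of each option, which is the distribution over final strategies of the mass that takes the option. Given $p\in\mathbb R^d$, the vector $\pi_g$ lists the inner products of $p$ with the allocations of the options of $g$. The dynamics are
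$$\dot s_g\in BR_{\mathcal K_g}(\pi_g)-s_g,\qquad p=F(x(s)).\tag{3}$$
The right side is upper semicontinuous with nonempty compact convex values. Solutions therefore exist for all $t\ge0$, and locally uniform limits of solutions are solutions [13].

The *admissible set* $\mathcal K$ is the set of all $x(s)$. It is compact and convex, because $x$ is linear in the flows $m_gs_g$, which range over a compact convex set.

Groups with one option can relay mass or split it in fixed proportions. Hence any finite acyclic network of groups whose terminal allocations are points of $\Delta^d$ can be written as a hierarchy.

Replacing $s$ by $s'$ one layer at a time, from the top, gives
$$p^T\big(x(s')-x(s)\big)=\sum_gm_g(s')\,(s_g'-s_g)^T\pi_g,\tag{4}$$
where $\pi_g$ is computed from $s$ and $p$. This is the performance difference identity of [14]. Its differential form along (3) is, as in [7, Lemma 2],
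$$p^T\dot x=\sum_gm_g\gamma_g\ge0,\qquad \gamma_g=\max_{k\in\mathcal K_g}(k-s_g)^T\pi_g.\tag{5}$$

### C. Problem description

**Definition 5** (Delegation-proof game). $F$ is *delegation-proof* if, for every hierarchy and every solution of (3), the distance from $x(t)$ to $NE_{\mathcal K}(F)$ tends to zero.

A *toll* is a constant vector $\varphi\in\mathbb R^d$ added to the payoffs. Tolls preserve both the class of potential games and the class of contractive games, so they do not affect the classical convergence guarantees.

**Main Problem:** Determine the contractive games that are delegation-proof under all tolls, and find a learning rule that converges where best responses fail.

## IV. Analysis

Section IV-A builds a latch from best responders, and Section IV-B assembles latches into a cycle. Section IV-C gives the characterization. Section IV-D treats other learning rules.

### A. A latch made of best responders

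A *binary group* is an unconstrained group with options $0$ and $1$. Its state $s\in[0,1]$ is the share of option $1$, and its *gain* is the payoff of option $1$ minus that of option $0$. We always have $-s\le\dot s\le1-s$, and $\dot s=1-s$ when the gain is positive. With $\tau=\log(5/4)$, this gives the following.

**Property 1.** The interval $(0,1)$ is invariant. After a time $t$ of positive gain, $s\ge1-e^{-t}$. Whatever the gain, a state that is at least $5/6$ remains at least $2/3$ for a time $\tau$.

All binary states below start in $(0,1)$.

A *race of size $n$* is the grid with nodes $(a,b)$, $0\le a,b<n$, entered at $(0,0)$. Node $(a,b)$ sends a fraction of its mass, called its *weight*, to $(a,b+1)$ as option $1$. It sends the rest to $(a+1,b)$ as option $0$. Mass exits when a coordinate reaches $n$, and we label the exits by $\ell=b-a\in\{\pm1,\dots,\pm n\}$.

**Lemma 1** (Monotonicity). *Let all weights lie in $(0,1)$. Give the exits values that are nondecreasing in $\ell$ and strictly larger at $1$ than at $-1$. Then, at every node, option $1$ has a strictly larger expected value than option $0$. Consequently, the expected value at the entry is nondecreasing in each weight.*

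*Proof.* Let $V_{a,b}$ be the expected value from $(a,b)$, and let $D_{a,b}=V_{a,b+1}-V_{a+1,b}$. By assumption $D_{n-1,n-1}>0$. At any other node,
$$D_{a,b}=(V_{a,b+1}-V_{a+1,b+1})+(V_{a+1,b+1}-V_{a+1,b}).$$
The first term is a positive multiple of $D_{a,b+1}$ if $(a,b+1)$ is a node. Otherwise it is a nonnegative difference of exit values. The same holds for the second term and $(a+1,b)$. At least one of these two points is a node, so backward induction gives $D_{a,b}>0$. The derivative of $V_{0,0}$ in a weight is $D_{a,b}$ times the probability of reaching that node. ∎

A *relay* between two possibly time-varying allocations $y_0,y_1$ is a race of binary groups whose negative exits lead to $y_0$ and whose positive exits lead to $y_1$. Its allocation is $(1-z)y_0+zy_1$ for some weight $z\in(0,1)$. By Lemma 1, $z$ is nondecreasing in every state, and every gain in the relay is a positive multiple of $p^T(y_1-y_0)$.

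Suppose all states of a relay are at least $2/3$. A negative exit needs $n$ choices of option $0$ within $2n-1$ steps, each with conditional probability at most $1/3$. Hoeffding's inequality then gives $z\ge1-\delta$, where $\delta=e^{-n/18}$. Sharpening a switch by redundancy in this way is an idea of Moore and Shannon [15].

For now, we allow vectors of $\mathbb R^2$ as terminal allocations and value them by a continuous payoff signal $q(t)\in\mathbb R^2$. They will be placed in the simplex later.

**Lemma 2** (Latch). *Let $w,c\in\mathbb R^2$ and $Q,\mu,H,\beta>0$. There is a network of binary groups, with terminal allocations within $\beta$ of $\pm w$, whose allocation is $\sigma w+e$ with $\sigma\in[-1,1]$ and $|e|\le\beta$. Whenever $|q|\le Q$, it has the following properties.*

*(i) While $w^Tq>0$ and $c^Tq>0$, all gains are positive and $\sigma$ is nondecreasing.*

*(ii) If all states are at least $2/3$, then $\sigma\ge1-\beta$.*

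*(iii) Suppose all states are at least $5/6$ at time $t_0$ and $c^Tq\ge\mu$ on $(t_0,t_1)$, where $0\le t_1-t_0\le H$. Then $\sigma\ge1-\beta$ on $[t_0,t_1+\tau]$.*

*Exchanging the two options of every group gives the network for $(-w,-c)$ and replaces $\sigma$ by $-\sigma$.*

*Proof.* Take a race of size $N$, with $(N-1)\tau\ge H$, in which every node is a relay. Send exit $\ell$ to $\operatorname{sgn}(\ell)w+\varepsilon\ell c$, where $\varepsilon>0$ and $\varepsilon N|c|\le\beta$. Let $\sigma$ be the expectation of $\operatorname{sgn}(\ell)$. Make the relays so large that
$$2N\delta\le\beta,\qquad 4N\delta Q(|w|+\beta)<\varepsilon\mu.$$
The symmetry is clear, and (i) follows from Lemma 1.

*Row $a$* consists of the relays $(a,b)$ with $0\le b<N$. Call it *firm* if all its states are at least $2/3$. Mass in a firm row $a$ reaches exit $N-a$ with probability at least $1-N\delta$. In particular, $\sigma\ge1-\beta$ if row $0$ is firm, which proves (ii).

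Suppose rows $a$ and $a+1\le N-1$ are both firm and $c^Tq\ge\mu$. At any relay of row $a$, options $1$ and $0$ lead to the exits $N-a$ and $N-a-1$, each with probability at least $1-N\delta$. These exits differ by $\varepsilon c$. The payoff difference is thus at least $\varepsilon\mu-4N\delta Q(|w|+\beta)>0$, and all groups in row $a$ have positive gain.

We claim that the states of row $a$ stay at least $5/6$ until time $\min\{t_1,\,t_0+(N-1-a)\tau\}$. This is trivial for $a=N-1$. If it holds for row $a+1$, that row is firm for a further time $\tau$ by Property 1, which covers the interval claimed for row $a$. On that interval the states of row $a$ increase for as long as row $a$ is firm, so they never fall below $5/6$.

Hence the states of row $0$ are at least $5/6$ until $t_1$, and row $0$ is firm until $t_1+\tau$. ∎

Part (iii) assumes nothing about the sign of $w^Tq$. The latch can hold a losing position for a long time, although each of its groups best responds at every instant.

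### B. Persistent cycles

Let $J$ be the counterclockwise quarter turn in $\mathbb R^2$, and let $v(\theta)=(\cos\theta,\sin\theta)^T$. Fix a $2\times2$ matrix $A$ with
$$\alpha:=\min_{|v|=1}(Jv)^TAv>0.$$
Such a matrix is invertible. Choose an integer $M$ such that $h=\pi/M$ is at most $\min\{1/100,\ \alpha/(44\|A\|)\}$, and put
$$v_j=v(jh),\quad \nu_j=Jv_{j-3/2},\quad w_j=\tfrac12(v_j-v_{j-1})=\sin(\tfrac h2)\,\nu_{j+1},\quad c_j=A^{-T}\nu_j.\tag{6}$$

For $j=1,\dots,M$, take the latch for $(w_j,c_j)$ with
$$Q=3\|A\|,\qquad\mu=h/8,\qquad H=3M,\qquad\beta=h/(20M).$$
Let $u$ be the sum of their allocations, so that $|u|<2$. The vectors in (6) change sign when $j$ increases by $M$. We therefore let "latch $j+M$" mean latch $j$ with its options exchanged. This defines $\sigma_j$ for all integers $j$, with $\sigma_{j+M}=-\sigma_j$. Finally, let $\zeta=h/(8\|A^{-1}\|)$, which is at most $h\|A\|/8$.

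**Lemma 3** (Oscillator). *Suppose $|q-Au|\le\zeta$ at all times, and all states of the latches $1-M,\dots,0$ start in $(5/6,1)$. Then there are times $0=t_1<t_2<\cdots$ such that, for every $k\ge1$,*
$$\tau\le t_{k+1}-t_k\le3,\qquad \sigma_k(t_k)\le-1+\beta,\qquad |u-v_k|\le11h\ \text{ on }[t_k,t_{k+1}].$$

*Proof.* The hypothesis gives $|q|\le Q$. Call $[t_k,t_{k+1}]$ *stage $k$*, and call latch $j$ *up* if $\sigma_j\ge1-\beta$. Since $\sum_{j=k-M+1}^kw_j=v_k$, we have for every $k$
$$u=v_k-\sum_{j=k-M+1}^{k}(1-\sigma_j)w_j+e,\qquad |e|\le2M\beta=h/10.\tag{7}$$
This bound on $e$ remains valid if the terms of any latches that are up are absorbed into $e$. We will also use that $\nu_i^Tv_k=\sin((k-i+\frac32)h)$, that $\nu_i^Tw_j>0$ for $|i-j|\le10$, and that $\sin(h/2)\ge0.49h$.

Define the sector
$$S_k=\{u:\ \nu_{k-1}^Tu\ge h/4,\ \ \nu_{k+1}^Tu\le-h/4\}.$$
For $k+1-M\le j\le k-1$, the unit vector $\nu_j$ is a nonnegative combination of $\nu_{k-1}$ and $-\nu_{k+1}$ whose coefficients sum to at least one. Also $|c_j^Tq-\nu_j^Tu|\le h/8$. Hence
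$$u\in S_k\ \Longrightarrow\ c_j^Tq\ge\mu\quad\text{for }k+1-M\le j\le k-1.\tag{8}$$
If $|u-v_k|\le11h$ and $k-9\le j\le k$, then $|u-v_{j-1/2}|\le21h$, and so $\nu_{j+1}^Tq\ge\alpha-22h\|A\|\ge\alpha/2$. Hence
$$|u-v_k|\le11h\ \Longrightarrow\ w_j^Tq\ge0.24h\alpha\quad\text{for }k-9\le j\le k.\tag{9}$$

We construct the stages inductively, proving in addition that $\nu_{k-1}^Tu(t_k)\ge h/2$ and that $u\in S_k$ during stage $k$. The first inequality holds for $k=1$, since $|u(0)-v_0|\le h/10$. Assume that it holds for $k$ and that the earlier stages have been constructed. Let $t^*$ be the first time from $t_k$ on at which $u$ is not interior to $S_k$, or $t_k+3$ if that comes first.

*Step 1: the old latches hold.* Let $k-M\le j\le k-10$. If $j\le0$, the states of latch $j$ exceed $5/6$ at time $0$. If $j\ge1$, its gains are positive during stages $j+1,\dots,j+9$, by (8), (9) and Lemma 2(i). Since $e^{-9\tau}<1/6$, its states exceed $5/6$ at time $t_{j+10}\le t_k$.

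From that moment on, (8) gives $c_j^Tq\ge\mu$ until $t_k$, and until $t^*$ if $j>k-M$. At most $M$ stages are involved, so Lemma 2(iii) applies. The latches $k-M+1,\dots,k-10$ are thus up on $[t_k,t^*]$, and latch $k-M$ is up on $[t_k,t_k+\tau]$.

In particular $\sigma_k(t_k)\le-1+\beta$, and (7) gives $|u-v_k|\le11h$ on $[t_k,t^*]$. On the same interval, (7) with $k-1$ in place of $k$ becomes
$$u=v_{k-1}+(1+\sigma_k)w_k-\sum_{j=k-9}^{k-1}(1-\sigma_j)w_j+e,\qquad|e|\le h/10.\tag{10}$$
Until $t_k+\tau$, the term $(1+\sigma_k)w_k$ may also be absorbed into $e$.

*Step 2: the stage lasts at least $\tau$.* By (8) and (9), the latches $k-9,\dots,k-1$ have positive gains on $(t_k,t^*)$, so their values $\sigma_j$ do not decrease. Comparing (10) at times $t_k$ and $t$ gives
$$\nu_{k-1}^Tu(t)\ge h/2-h/5>h/4\qquad\text{on }[t_k,t^*].$$
Until $\min\{t^*,t_k+\tau\}$, (10) also gives $\nu_{k+1}^Tu\le-\sin(h/2)+h/10<-h/4$. Therefore $t^*>t_k+\tau$.

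*Step 3: the stage ends.* Suppose $t^*\ge t_k+2\log3$. By Property 1 and Lemma 2(ii), the latches $k-9,\dots,k-1$ are up on $[t_k+\log3,t^*]$. There (10) gives $\nu_k^Tu\ge\sin(h/2)-h/10>h/8$, so $c_k^Tq>0$. Together with (9), this shows that latch $k$ is up at time $t_k+2\log3$. At that time (7) gives $\nu_{k+1}^Tu\ge\sin(h/2)-h/10>0$, contradicting $u\in S_k$.

Thus $t^*<t_k+2\log3<t_k+3$. By Step 2, $\nu_{k+1}^Tu(t^*)=-h/4$. Set $t_{k+1}=t^*$. Since $\nu_k=\cos(h)\nu_{k+1}+\sin(h)v_{k-1/2}$, we obtain
$$\nu_k^Tu(t_{k+1})\ge-h/4+(1-12h)\sin h\ge h/2,$$
which completes the induction. ∎

If the bound on $q-Au$ is known only up to a time $\bar t$, the conclusions hold up to $\bar t$. To see this, continue the solution beyond $\bar t$ with $q-Au$ held constant.

**Definition 6** (Improving ellipse). Let $x_0$ be interior, and let $U\in\mathbb R^{d\times2}$ have columns in $T$. The pair $(x_0,U)$ is an *improving ellipse* if $U^TF(x_0)=0$ and the matrix $A=U^TDF(x_0)U$ satisfies $(Jv)^TAv>0$ for all $v\ne0$.

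Write $x^1,\dots,x^d$ for the vertices of $\Delta^d$, and put $\lambda_i=U^TDF(x_0)^T(x^i-x_0)$.

**Theorem 1** (Persistent cycles). *Let $(x_0,U)$ be an improving ellipse and let $\eta>0$. The following hold for all sufficiently small $r>0$.*

*(i) There is a hierarchy of unconstrained groups, each with at most two options, and a nonempty open set of initial states with this property. Every solution of (3) starting in the set fails to approach $NE_{\mathcal K}(F)$ and satisfies*
$$|x(t)-x_0-rUv(\theta(t))|\le\eta r,\qquad t\ge0,\tag{11}$$
*for some continuous increasing function $\theta(t)\to\infty$.*

*(ii) If $x_0\in NE_{\Delta^d}(F)$ and every $\lambda_i\ne0$, the hierarchy can be chosen with $\mathcal K=\Delta^d$.*

*If $F$ is affine, (i) holds for every $r>0$ such that $x_0+rUu\in\Delta^d$ whenever $|u|\le2$.*

*Proof.* (i) Build the oscillator for $A$, requiring also that $13h\|U\|\le\eta$. Split the population equally among its $M$ latches, and replace each terminal vector $y$ by $x_0+rMUy$. Since $M|y|<2$, these points lie in $\Delta^d$ for small $r$.

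The social state is then $x=x_0+rUu$. Every gain is $r^2M$ times the gain computed from $q=U^TF(x)/r$. By differentiability, $|q-Au|\le\zeta/2$ for small $r$. If $F$ is affine, $q=Au$ for every $r$. Lemma 3 now gives (11), with $\theta$ piecewise linear and $\theta(t_k)=kh$.

At time $t_k$, setting all states of latch $k$ to $1$ would change $u$ by $(1-\sigma_k)w_k+e$, with $|e|\le2\beta$. By (9),
$$\max_{y\in\mathcal K}\,(y-x(t_k))^TF(x(t_k))\ge r^2\big(0.24h\alpha-6\beta\|A\|\big)\ge r^2h\alpha/5.$$
The left side is a continuous function of the social state that vanishes on $NE_{\mathcal K}(F)$. Hence $x(t)$ does not approach that set.

(ii) Here $F(x_0)$ is orthogonal to $T$. For $y=x_0+rUu$, we therefore have $(x^i-y)^TF(y)=r\lambda_i^Tu+o(r)$, uniformly for $|u|\le2$. Choose $v_{k_i}$ within $h$ of $-\lambda_i/|\lambda_i|$. For small $r$,
$$(x^i-y)^TF(y)<0\qquad\text{whenever }y=x_0+rUu,\ \ |u-v_{k_i}|\le11h.\tag{12}$$

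Let $y^0=x_0+rUu$ be the allocation of the hierarchy in (i). For $i=1,\dots,d$ in turn, put a chain of $n$ binary groups on top of the network built so far, whose allocation is $y^{i-1}$. Option $0$ of each group leads to $y^{i-1}$. Option $1$ leads to the next group of the chain or, from the last group, to $x^i$. The new allocation is
$$y^i=(1-z_i)y^{i-1}+z_ix^i,$$
where $z_i$ is the product of the states in the chain. Every gain in the chain has the sign of $(x^i-y^{i-1})^TF(x)$, where now $x=y^d$. All vertices are admissible, so $\mathcal K=\Delta^d$. Start the chain states in $(0,4/5)$.

By continuity, there is $\rho\in(0,rh\|U\|)$, independent of $n$, such that three statements hold while all $y^i$ stay within $\rho$ of $y^0$:

- $|q-Au|\le\zeta$, so that Lemma 3 applies;
- chain $i$ has negative gains in every stage $k\equiv k_i \pmod{2M}$;
- the maximum in the proof of (i) is at least $r^2h\alpha/10$ at each $t_k$.

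At the end of a stage with negative gains, the states of chain $i$ are at most $4/5$. Such stages occur at intervals of at most $6M$ in time. So, while all $y^i$ stay within $\rho$ of $y^0$, every chain state is at most $1-e^{-6M}/5$, and
$$|y^i-y^0|\le2d\,(1-e^{-6M}/5)^n.$$
For large $n$ this is less than $\rho/2$. The distance $\rho$ is therefore never reached, and both conclusions of (i) persist. ∎

The cycles do not rely on the discontinuity of best responses.

**Corollary 1** (A Lipschitz rule). *For the hierarchy in Theorem 1(i) and all sufficiently small $\epsilon>0$, the conclusions of (i) hold on a nonempty open set of initial states when each binary group, with gain $G$, follows the saturated Smith rule*
$$\dot s=(1-s)\min\{[G]_+/\epsilon,\,1\}-s\min\{[-G]_+/\epsilon,\,1\}.$$

*Proof.* This rule satisfies $-s\le\dot s\le1-s$ and agrees with (1) when $|G|\ge\epsilon$. Let $\underline s=e^{-6M}/10$. While all states lie in $[\underline s/2,1-\underline s/2]$, every gain whose sign is used in Lemma 3 is bounded away from zero. This follows from (9), the recursion in Lemma 1 and the estimate in Lemma 2. So, for small $\epsilon$, Lemma 3 applies until a state leaves that interval.

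Start the states in $(5/6,9/10)$. In any $2M$ consecutive stages, each latch has one full stage of positive gains and one of negative gains. Its states therefore stay in $[\underline s,1-\underline s]$ and never leave the larger interval. ∎

This is an impartial pairwise comparison rule. Without delegation, such rules converge in all contractive games [2].

### C. Characterization of delegation-proof games

**Lemma 4** (Existence of improving ellipses). *Let $x_0$ be interior, and let $E\subseteq T$ be a plane orthogonal to $F(x_0)$ on which $\Omega_{x_0}\ne0$. If the restriction of $B_{x_0}$ to $E$ has positive determinant, there is an improving ellipse $(x_0,U)$ with range $E$. The determinant condition always holds when $F$ is contractive.*

*Proof.* In a basis of $E$, write the restriction as $A=S+aJ$, with $S$ symmetric and $a\neq0$. Then $\det A=\det S+a^2$, which is positive if $S$ is semidefinite.

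After an orthogonal change of basis, $a>0$ and $S=\operatorname{diag}(\chi_1,\chi_2)$. For unit $v$, we then have $(Jv)^TAv\ge a-|\chi_1-\chi_2|/2$. Scaling the two basis vectors by $t$ and $1/t$ preserves $a$. It can bring $|\chi_1-\chi_2|/2$ arbitrarily close to $\sqrt{\max\{0,-\det S\}}$, which is less than $a$. ∎

**Theorem 2** (Characterization). *Let $F$ be a continuously differentiable contractive game with $d\ge3$ strategies.*

*(a) If $F$ is a potential game, then $F+\varphi$ is delegation-proof for every toll $\varphi$.*

*(b) If $F$ is not a potential game, then $F+\varphi$ fails to be delegation-proof for some toll $\varphi$. If $d\ge4$, it fails for every $\varphi$ outside one hyperplane.*

*(c) If $F$ is affine and strictly contractive and $d\ge4$, then $F$ is delegation-proof if and only if it is a potential game.*

*(d) If $F$ is strongly contractive and has an interior equilibrium $x_0\in NE_{\Delta^d}(F)$ with $\Omega_{x_0}\ne0$, then convergence fails, without a toll, in a hierarchy with $\mathcal K=\Delta^d$.*

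*Each failure occurs with unconstrained groups, for every solution from a nonempty open set of initial states.*

*Proof.* (a) This direction is essentially [7, Theorem 2]. We include a proof because (3) is set-valued and groups of vanishing mass need care. It suffices to treat $\varphi=0$.

The potential $f$ is concave, and by (5), $f(x(t))$ increases to a limit $f_\infty$. Time shifts of $s(\cdot)$ by a suitable sequence tending to infinity converge locally uniformly to a solution $\bar s(\cdot)$ with $f(\bar x(t))\equiv f_\infty$. Along $\bar s$, (5) and continuity give $m_g\gamma_g\equiv0$ for every $g$.

Since $\dot s_g\ge-s_g$ componentwise, a positive mass stays positive. The set of groups with positive mass along $\bar s$ is thus constant from some time $t_0$ on. For $t,t'\ge t_0$, put $z=\bar x(t')-\bar x(t)$. By (4), $F(\bar x(t))^Tz\le0$. The concave function $f$ has equal values at the two points, so it is constant on the segment joining them.

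Thus $B_x(z,z)=0$ on this segment. Because $B_x$ is symmetric and semidefinite, $B_x(\cdot,z)=0$ there. It follows that, for $t\ge t_0$, $F(\bar x(t))$ equals a constant $p$ up to multiples of $\mathbf 1$, which do not affect best responses. Moreover, $p^T\bar x(t)$ is constant.

If $\pi_g(t)$ converges to some $\pi_g^*$, then (3) gives $s_g^T\pi_g\to\max_{k\in\mathcal K_g}k^T\pi_g^*$. Backward induction over the layers therefore shows that $p^T\bar x(t)\to\max_{y\in\mathcal K}p^Ty$. Hence $\bar x(t_0)\in NE_{\mathcal K}(F)$, and $f_\infty=\max_{\mathcal K}f$ by concavity. Every limit point of $x(t)$ then maximizes $f$ on $\mathcal K$ and is an equilibrium.

(b) There are an interior $x_0$ and $a,b\in T$ with $\Omega_{x_0}(a,b)\ne0$. For $\varphi=-F(x_0)$, apply Lemma 4 and Theorem 1 to the plane spanned by $a$ and $b$.

If $d\ge4$, there is a nonzero $z\in T$ with $\Omega_{x_0}(a,z)=\Omega_{x_0}(b,z)=0$. Let $p=F(x_0)+\varphi$, and suppose $\varphi$ lies outside the hyperplane $p^Tz=0$. The vectors
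$$a'=a-\frac{p^Ta}{p^Tz}\,z,\qquad b'=b-\frac{p^Tb}{p^Tz}\,z$$
are orthogonal to $p$, and $\Omega_{x_0}(a',b')=\Omega_{x_0}(a,b)\ne0$. Apply Lemma 4 and Theorem 1 to their span.

(c) Suppose $F$ is not a potential game. Since $\Omega$ is constant, the vectors $a,b,z$ in (b) can be chosen independently of $x_0$. The function $z^TF(x)$ is strictly decreasing in the direction $z$, so it is nonzero at some interior $x_0$. The argument of (b) then applies with $\varphi=0$. The converse is (a).

(d) Lemma 4 gives an improving ellipse at $x_0$. Since $F(x_0)$ is orthogonal to $T$, this property persists under small changes of the columns of $U$ within $T$. Since $B_{x_0}$ is nondegenerate, such a change makes every $\lambda_i$ nonzero. Now apply Theorem 1(ii). ∎

Tolls cannot be removed from (b) for all nonlinear games. Multiplying a strongly contractive potential game by a positive function that is $C^1$-close to $1$ preserves strong contractivity and all best responses, but generally destroys the potential.

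Without tolls, Lemma 4 and Theorem 1 still give a necessary condition. A delegation-proof contractive game must have $\Omega_x=0$ on $T\cap F(x)^\perp$ at every interior $x$. This is the classical integrability condition of demand theory, whose connection with closed improving curves is studied in [16].

The necessity of a potential also extends beyond contractive games.

**Corollary 2** (Games that need not be contractive). *Let $F$ be any continuously differentiable game. If $B_{x_0}$ is nonsymmetric and has rank at least three at an interior point $x_0$, then $F-F(x_0)$ is not delegation-proof.*

*Proof.* It suffices to find a plane on which $B=B_{x_0}$ has positive determinant. A small perturbation then makes $\Omega_{x_0}$ nonzero on it, and Lemma 4 and Theorem 1 apply.

Any plane on which $B$ is definite will do. If there is none, then $B(z,z)=\psi_1(z)\psi_2(z)$ for two linear forms $\psi_1,\psi_2$. The determinant in a basis $a,b$ of a plane is then
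$$\tfrac14\Omega_{x_0}(a,b)^2-\tfrac14\big(\psi_1(a)\psi_2(b)-\psi_1(b)\psi_2(a)\big)^2.$$
If this were never positive, $B(a,\cdot)$ would vanish for all $a\in\ker\psi_1\cap\ker\psi_2$, and $B$ would have rank at most two. ∎

### D. Rules that restore convergence

We now let the groups use rules other than (3). A group has *finite regret* along a solution if
$$\sup_{t\ge0}\int_0^t(k-s_g)^T\pi_g\,dt'<\infty\qquad\text{for every }k\in\mathcal K_g.$$
Under the *projection dynamics* [17], $\dot s_g$ is the projection of $\pi_g$ onto the tangent cone of $\mathcal K_g$ at $s_g$. These dynamics have solutions that remain in any given compact convex set [13]. The next argument adapts the regret decomposition of [18]. A similar one is used for mirror descent in mean field games in [19].

**Proposition 2** (Convergence under finite regret). *Let $F$ be strictly contractive. In any hierarchy, if every $s_g(t)\in\mathcal K_g$ is Lipschitz in time and has finite regret, then $x(t)$ converges to the equilibrium within $\mathcal K$. In particular, this holds when all groups follow the projection dynamics.*

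*Proof.* Write the equilibrium as $x^*=x(s^*)$. By its defining inequality and (4),
$$0\le(x^*-x)^T\big(F(x)-F(x^*)\big)\le(x^*-x)^TF(x)=\sum_gm_g(s^*)\,(s^*_g-s_g)^T\pi_g.$$
The weights $m_g(s^*)$ are constant, so the integrals of the right side are bounded above. By Barbalat's lemma, $(x^*-x)^T(F(x)-F(x^*))\to0$. Strict contractivity and compactness give $x\to x^*$.

Under the projection dynamics, $|\dot s_g|\le|\pi_g|$, and $\pi_g-\dot s_g$ lies in the normal cone of $\mathcal K_g$ at $s_g$. Hence $(k-s_g)^T\pi_g\le-\frac{d}{dt}\frac12|s_g-k|^2$, and the regret is at most $1$. ∎

## V. Application to Routing with Asymmetric Interactions

Travelers choose among three routes, and traffic on each route also slows one neighboring route. The payoffs are the negative travel times
$$F_i(x)=-(x_i+\kappa x_{i+1}),\qquad i\in\mathbb Z_3,\quad0\le\kappa<2.$$
The barycenter $x_0$ is the equilibrium. In a suitably oriented orthonormal basis $U$ of $T$,
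$$A=-\big(1-\tfrac\kappa2\big)I+\tfrac{\sqrt3}2\kappa J.$$
The game is strongly contractive, so direct best responses converge for every such $\kappa$. For $\kappa=0$ it is a potential game, and every hierarchy of best responding navigation services converges as well.

Now let $\kappa>0$ be arbitrarily small. Then $(x_0,U)$ is an improving ellipse. The simplex has inradius $1/\sqrt6>2/5$, so Theorem 1(i) allows $r=1/5$. Condition (12) also holds at this radius. Indeed, $|\lambda_i|=\sqrt{2/3}\,\|A\|$, and so
$$(x^i-y)^TF(y)=r\lambda_i^Tu-r^2u^TAu\le r\|A\|\Big(-0.88\sqrt{2/3}+\tfrac15(1.11)^2\Big)<0.$$
The proof of Theorem 1(ii) therefore applies.

We obtain a hierarchy that can produce every traffic pattern and in which everyone best responds. Yet, from an open set of initial states, the share of each route swings forever between about $17\%$ and $50\%$. The amplitude does not shrink as $\kappa\to0$. The mean travel time is $(1+\kappa)/3+(1-\kappa/2)|x-x_0|^2$, so for small $\kappa$ it remains about $12\%$ above its equilibrium value. If the same services use projection dynamics, Proposition 2 gives convergence to $x_0$.

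Weaker asymmetry is paid for with depth. As $\kappa\to0$, one can take $M$ and the latch size $N$ of order $1/\kappa$, with relays of size $O(\log(1/\kappa))$. The hierarchy of Theorem 1(i) then has $O(\kappa^{-1}\log(1/\kappa))$ layers. The chains that enlarge $\mathcal K$ to $\Delta^3$ are exponentially long in our construction.

## VI. Conclusions

Among continuously differentiable contractive games, potential games are exactly those in which best responses converge under every hierarchy and every toll. The obstruction is that layers of best responders can jointly postpone profitable moves, and so keep the population circulating on an improving ellipse. Finite regret, unlike the stability of best responses, passes from the groups to the hierarchy and gives convergence in all strictly contractive games.

Two questions remain open. One is whether the characterization also holds for the unsaturated Smith rule and for BNN dynamics. The other is whether a bound on the number of layers leaves a positive margin of tolerable asymmetry.
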